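\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\bigl\|#1\bigr\|_{\mathrm{rms}}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{A Short Convergence Proof for Decentralized Low-Rank Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) fine-tunes a large model by training two thin matrices, and its
decentralized version, \texttt{Dec-LoRA}, alternates local stochastic gradient steps with
averaging between neighbors. Ghiasvand, Alizadeh and Pedarsani give an $\mathcal O(T^{-1/2})$
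stationarity bound for this algorithm through five lemmas and a separate descent argument for
each matrix. We give a proof of about one page, under the same assumptions and with the same
step size, for any number of rounds and local steps. It consists of one Lipschitz estimate, one
scalar recursion and one descent step. The explicit bound that results implies theirs term by
term, and its network-dependent part decays as $1/T$. The implied constants are absolute, except
for one that depends on a single ratio of the problem parameters. An example shows that no proof
can remove this dependence.
\end{abstract}

\section{Introduction}

LoRA~\cite{hu} adapts a pre-trained weight matrix $W_0$ by adding a product $BA$ of low rank.
When the training data are spread over a network with no server, each client can train its own
copy of $A$ and $B$ and periodically average it with the copies of its neighbors. This is the
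\texttt{Dec-LoRA} algorithm of Ghiasvand, Alizadeh and Pedarsani~\cite{gap}. Their main result,
Theorem~4.8 of~\cite{gap}, says that the mean squared gradient at the averaged factors is
$\mathcal O(T^{-1/2})$ after $T$ rounds.

The obstacle is that a loss that is smooth in $W$ need not be smooth in $(A,B)$~\cite{sun}. The
proof in~\cite{gap} therefore moves one factor at a time. Every estimate is then needed twice,
and the effect of each factor on the gradient of the other must be tracked. Later work treats
the pair as one variable~\cite{decaf,mu,wang}. The closest result, due to Saadati et
al.~\cite{decaf}, uses joint smoothness between bounded points to analyze decentralized LoRA. It
is limited to one local step per round and to small step sizes, so it does not contain the
theorem of~\cite{gap}.

We borrow the single variable from these works, and the pattern of descent plus drift from the
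analysis of local SGD~\cite{stich,yu}. What we add is a Lipschitz estimate in which \emph{only
one of the two points has to be bounded}. This one estimate controls both the disagreement
between local gradients and the change of the loss over a whole round, however far the round
moves. Appendix~\ref{app:related} discusses earlier work in more detail.

Our contributions are as follows. \textbf{(1)} We give a self-contained proof of the convergence
theorem of~\cite{gap}. Its five problem-specific lemmas, nine auxiliary constants and two
descent arguments are replaced by two lemmas of a few lines each, one smoothness constant and
one descent step. \textbf{(2)} Our bound makes two of the four terms in~\cite{gap} unnecessary
and lowers the network-dependent term from order $T^{-1/2}$ to order $T^{-1}$.
\textbf{(3)} Separately from the proof, we show that one constant hidden in the
$\mathcal O(\cdot)$ of~\cite{gap} cannot be absolute.

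\section{Preliminaries}

\subsection{Decentralized Fine-Tuning via LoRA}

There are $n$ clients, and client $i$ has the loss
$f_i(W)=\E_{\xi\sim\mathcal D_i}F_i(W;\xi)$ on $\mathbb R^{d_1\times d_2}$. Put
$f=\frac1n\sum_i f_i$. With $W_0$ frozen, the clients minimize $f(W_0+BA)$ over
$A\in\mathbb R^{r\times d_2}$ and $B\in\mathbb R^{d_1\times r}$. They communicate according to a
mixing matrix $Q=[q_{ij}]\in\mathbb R^{n\times n}$.

\subsection{Notation}

Norms and inner products of matrices are Frobenius. We write $X=(A,B)$, with
$\|X\|^2=\|A\|^2+\|B\|^2$, and define
\[
\phi_i(X)=f_i(W_0+BA),\qquad \phi=\frac1n\sum_{i=1}^n\phi_i,\qquad
X\star H=(B^\top H,\;HA^\top).
\]
The product $\star$ is bilinear. The chain rule and submultiplicativity give
\begin{equation}\label{eq:star}
\nabla\phi_i(X)=X\star\nabla f_i(W_0+BA),\qquad \|X\star H\|\le\|X\|\,\|H\|.
\end{equation}
For a random family $(Z_i)_{i=1}^n$ indexed by the clients, we set $\bar Z=\frac1n\sum_iZ_i$ and
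$\rms{Z_i}=\bigl(\frac1n\sum_i\E\|Z_i\|^2\bigr)^{1/2}$. This is an $L^2$ norm, so it obeys the
triangle and Cauchy--Schwarz inequalities.

\section{The Algorithm}

In \texttt{Dec-LoRA}~\cite{gap}, all clients start from the same point $X_i^0=(A^0,0)$. In round
$t=0,\dots,T-1$, client $i$ sets $X_i^{t,0}=X_i^t$, takes $K$ local steps, and then averages:
\begin{equation}\label{eq:alg}
X_i^{t,k+1}=X_i^{t,k}-\eta\,h_i^{t,k}\quad(0\le k<K),\qquad
X_i^{t+1}=\sum_{j=1}^n q_{ij}X_j^{t,K}.
\end{equation}
Here $h_i^{t,k}=X_i^{t,k}\star\nabla F_i(W_0+B_i^{t,k}A_i^{t,k};\xi_i^{t,k})$ is the stochastic
gradient with respect to the two factors. The sample $\xi_i^{t,k}\sim\mathcal D_i$ is drawn
independently of the past.

\section{Convergence Analysis}

The quantities in the theorem of~\cite{gap} are, in our notation,
\[
S_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla\phi(\bar X^t)\|^2,\qquad
\Delta_f=\E\phi(\bar X^0)-\E\phi(\bar X^T).
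\]
Indeed, $\|\nabla\phi(\bar X^t)\|^2$ is the sum of $\|\nabla_Af\|^2$ and $\|\nabla_Bf\|^2$ at
$(\bar A^t,\bar B^t)$. We use the four assumptions of~\cite{gap} and no others.

\begin{assumption}\label{a:smooth}
There is $L>0$ with $\|\nabla f_i(W)-\nabla f_i(W')\|\le L\|W-W'\|$ for all $i,W,W'$.
\end{assumption}

\begin{assumption}\label{a:grad}
For all $i$ and $W$, $\E_\xi\nabla F_i(W;\xi)=\nabla f_i(W)$ and
$\E_\xi\|\nabla F_i(W;\xi)\|^2\le G^2$.
\end{assumption}

\begin{assumption}\label{a:bounded}
Almost surely, $\|A_i^{t,k}\|\le C_A$ and $\|B_i^{t,k}\|\le C_B$ for all $i$, $t<T$ and $k<K$.
\end{assumption}

\begin{assumption}\label{a:mix}
The matrix $Q$ is symmetric and doubly stochastic, and its eigenvalues
$1=\lambda_1\ge\dots\ge\lambda_n$ satisfy $\beta:=\max\{|\lambda_2|,|\lambda_n|\}<1$.
\end{assumption}

The matrix $A^0$ may be fixed or random. Assumption~\ref{a:bounded} requires it to be bounded,
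so a Gaussian draw has to be conditioned on or truncated. From now on,
\[
R=\sqrt{C_A^2+C_B^2},\qquad \Lambda=2(G+LR^2),\qquad \gamma=K\eta .
\]
Jensen's inequality, \eqref{eq:star} and Assumptions~\ref{a:grad} and~\ref{a:bounded} give, for
$t<T$ and $k<K$,
\begin{equation}\label{eq:basic}
\|\nabla f_i\|\le G,\qquad \|\bar X^t\|\le R,\qquad \rms{h_i^{t,k}}\le GR,\qquad
\E[h_i^{t,k}\mid\text{past}]=\nabla\phi_i(X_i^{t,k}).
\end{equation}

The first lemma says that the clients move little in a round and stay close to their mean.

\begin{lemma}\label{lem:drift}
For $t<T$ and $k\le K$,
\[
\rms{X_i^{t,k}-X_i^t}\le\gamma GR,\qquad
e_t:=\rms{X_i^t-\bar X^t}\le\frac{\beta}{1-\beta}\,\gamma GR .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:mix}, for all $K,T\ge1$, \texttt{Dec-LoRA} with
$\eta=1/(K\sqrt T)$ satisfies
\begin{equation}\label{eq:main}
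S_T\le\frac{2\Delta_f+3\Lambda G^2R^2}{\sqrt T}
+\frac{\beta^2}{(1-\beta)^2}\cdot\frac{\Lambda^2G^2R^2}{T}.
\end{equation}
\end{theorem}

Section~\ref{sec:steps} contains the entire proof. Section~\ref{sec:constants}
rewrites~\eqref{eq:main} in the constants of~\cite{gap}.

\subsection{Proof Steps}\label{sec:steps}

\noindent\textbf{Proof of Lemma~\ref{lem:drift}.}
The first bound follows from \eqref{eq:basic} and the triangle inequality. Since $Q$ is doubly
stochastic, $\bar X^{t+1}=\frac1n\sum_jX_j^{t,K}$ and
\[
X_i^{t+1}-\bar X^{t+1}=\sum_j\bigl(q_{ij}-\tfrac1n\bigr)\bigl(X_j^{t,K}-\bar X^t\bigr).
\]
The symmetric matrix $[q_{ij}-\frac1n]$ has eigenvalues $0,\lambda_2,\dots,\lambda_n$, so its
operator norm is $\beta$. Hence $e_{t+1}\le\beta(e_t+\gamma GR)$, and the second bound follows by
induction from $e_0=0$.\done

The next lemma is the key step. It places no restriction on $X'$.

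\begin{lemma}\label{lem:lip}
If $\|X\|\le R$, then $\|\nabla\phi_i(X')-\nabla\phi_i(X)\|\le\Lambda\|X'-X\|$ for every $X'$.
\end{lemma}

\noindent\textit{Proof.}
Let $u=\|X'-X\|$, and let $H,H'$ be the gradients of $f_i$ at $W_0+BA$ and $W_0+B'A'$. By
\eqref{eq:star},
\[
\|\nabla\phi_i(X')-\nabla\phi_i(X)\|=\|(X'-X)\star H'+X\star(H'-H)\|\le Gu+R\|H'-H\|.
\]
If $u>2R$, the last term is at most $2GR\le Gu$. If $u\le2R$, it is at most $2LR^2u$ by
Assumption~\ref{a:smooth}, because
\[
\|B'A'-BA\|=\|B(A'-A)+(B'-B)A+(B'-B)(A'-A)\|\le Ru+\tfrac12u^2\le2Ru .
\]
In both cases the total is at most $\Lambda u$.\done

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix $t<T$ and put
\[
v=\nabla\phi(\bar X^t),\qquad g_t=(\E\|v\|^2)^{1/2},\qquad
U=\bar X^{t+1}-\bar X^t=-\frac\eta n\sum_{i,k}h_i^{t,k}.
\]
By \eqref{eq:star} and \eqref{eq:basic}, $g_t\le GR$ and $\E\|U\|^2\le\gamma^2G^2R^2$.
Lemma~\ref{lem:lip} at $X=\bar X^t$ gives
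\begin{equation}\label{eq:descent}
\phi(\bar X^{t+1})-\phi(\bar X^t)=\int_0^1\langle\nabla\phi(\bar X^t+sU),U\rangle\,ds
\le\langle v,U\rangle+\tfrac\Lambda2\|U\|^2 .
\end{equation}
The vector $v$ is determined before round $t$ begins, so in $\E\langle v,U\rangle$ we may replace
each $h_i^{t,k}$ by its conditional mean. Cauchy--Schwarz and the two lemmas then give
\begin{equation}\label{eq:inner}
\E\langle v,U\rangle
=-\gamma g_t^2-\frac\eta n\sum_{i,k}
\E\bigl\langle v,\nabla\phi_i(X_i^{t,k})-\nabla\phi_i(\bar X^t)\bigr\rangle
\le-\gamma g_t^2+\gamma\Lambda g_t\,(e_t+\gamma GR).
\end{equation}
Insert \eqref{eq:inner} into the expectation of \eqref{eq:descent}, and use
$\Lambda g_te_t\le\frac12g_t^2+\frac12\Lambda^2e_t^2$ and $g_t\le GR$:
\[
\E\phi(\bar X^{t+1})-\E\phi(\bar X^t)
\le-\tfrac\gamma2g_t^2+\tfrac\gamma2\Lambda^2e_t^2+\tfrac32\gamma^2\Lambda G^2R^2 .
\]
Summing over $t<T$ and dividing by $\gamma T/2$ yields
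\begin{equation}\label{eq:sum}
S_T\le\frac{2\Delta_f}{\gamma T}+3\gamma\Lambda G^2R^2+\frac{\Lambda^2}{T}\sum_{t<T}e_t^2 .
\end{equation}
With Lemma~\ref{lem:drift} and $\gamma=T^{-1/2}$, this gives \eqref{eq:main}.\done

\subsection{The Bound in the Original Constants}\label{sec:constants}

Under the hypotheses of Theorem~\ref{thm:main}, Theorem~4.8 of~\cite{gap} states that
\begin{equation}\label{eq:source}
\begin{split}
S_T\le\mathcal O\Bigl(&\frac{\Delta_f+\tilde M_A+\tilde M_B}{\sqrt T}
+\frac{M+\hat M_A+\hat M_B}{T}\\
&+\frac{(J_A+J_B)\sum_i\E\|A_i^0\|^2}{T(1-\beta^2)}
+\frac{L(C_A^4+C_B^4)G^2}{\sqrt T}\Bigr).
\end{split}
\end{equation}
The constants $M,\hat M_A,\hat M_B,J_A,J_B$ are polynomials in $L,G,C_A,C_B$ with positive
coefficients. The other two are
\[
\tilde M_A=c_\beta G^2\bigl(8C_A^2(G^2+L^2C_A^2C_B^2)+4L^2C_B^6\bigr),\qquad
c_\beta=\frac{2(1+\beta^2)\beta^2}{(1-\beta^2)^2},
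\]
and $\tilde M_B$, which is obtained by exchanging $C_A$ and $C_B$.

\begin{corollary}\label{cor:source}
Let $\kappa=G/(LR^2)$. Under the hypotheses of Theorem~\ref{thm:main},
\[
S_T\le\frac{2\Delta_f}{\sqrt T}+\frac{2(\tilde M_A+\tilde M_B)}{T}
+12(1+\kappa)\,\frac{L(C_A^4+C_B^4)G^2}{\sqrt T}.
\]
In particular, \eqref{eq:source} holds term by term for every $T\ge1$, with implied constants
independent of $T$, $K$, $n$, $\beta$ and the dimensions.
\end{corollary}

\noindent\textit{Proof.}
First, $3\Lambda G^2R^2=6(1+\kappa)LG^2R^4$ and $R^4\le2(C_A^4+C_B^4)$. Second,
$c_\beta\ge\beta^2/(1-\beta)^2$ because $2(1+\beta^2)\ge(1+\beta)^2$, and
\[
\frac{\tilde M_A+\tilde M_B}{c_\beta G^2R^2}=8G^2+4L^2(R^4-C_A^2C_B^2)
\ge8G^2+3L^2R^4\ge2(G+LR^2)^2=\tfrac12\Lambda^2 .
\]
Substitute both estimates into \eqref{eq:main}.\done

\begin{remark}\label{rem:kappa}
The coefficient $2$ of $\Delta_f$ is the one obtained in~\cite{gap}. The factor $1+\kappa$ does
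not appear there, but it is needed: \eqref{eq:source} is false if all its implied constants are
required to be absolute (Appendix~\ref{app:example}). The discrepancy comes from the equality
marked $(a)$ at the start of the proof of the theorem in \cite[Appendix~E]{gap}. That step
replaces a stochastic gradient by its mean inside an inner product with
$\nabla_Af(W_0+\bar B^{t}\bar A^{t-1})$, although $\bar B^{t}$ is computed from the same samples.
In \eqref{eq:inner}, by contrast, $v$ is known before the samples are drawn.
\end{remark}

\begin{remark}
The third term of \eqref{eq:source} matters only if the algorithm is changed so that clients
start from different matrices $A_i^0$. Our proof covers this case too. The recursion in
Lemma~\ref{lem:drift} gives $e_t\le\beta^te_0+\frac{\beta}{1-\beta}\gamma GR$, where
$e_0^2\le\frac1n\sum_i\E\|A_i^0\|^2$. By \eqref{eq:sum}, the bound \eqref{eq:main} then holds with
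its last term doubled and $2\Lambda^2e_0^2/(T(1-\beta^2))$ added. Since $J_B\ge8G^2$
in~\cite{gap}, we have $2\Lambda^2\le(1+1/\kappa)^2J_B$, so the added term is of the form allowed
by \eqref{eq:source}.
\end{remark}

\section{Conclusion}

The convergence of \texttt{Dec-LoRA} follows from one descent step per round, taken in both
factors at once. The only property of the factorization that requires an argument is that the
gradient is Lipschitz when one of the two points is bounded. The resulting bound is explicit,
holds for all $K$ and $T$, and confines the explicit dependence on the topology to a term of
order $1/T$.

\appendix

\section{Related Work}\label{app:related}

\subsection{Decentralized Optimization}

Bounding the disagreement between clients by a geometric series of bounded gradients is
classical~\cite{nedic,yuan}. Following the averaged iterate, and controlling local drift by a
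second-moment bound, is standard for local SGD~\cite{stich,yu}. Lemma~\ref{lem:drift} and the
outline of the proof of Theorem~\ref{thm:main} are instances of these ideas. Koloskova et
al.~\cite{koloskova} treat gossip and local steps together in much greater generality, for
globally smooth objectives and sufficiently small step sizes. \textit{Here the objective is not
globally smooth and the step size is prescribed, and we invoke none of these results.}

\subsection{Theoretical LoRA}

Saadati et al.~\cite[Lemma~1]{decaf} prove joint smoothness for bounded factors, with a constant
of the same form as our $\Lambda$. They obtain the rate $T^{-1/2}$, with a speedup in the number
of clients, when communication occurs at every step and the step size is at most of order
$(1-\beta)$ divided by the smoothness constant. Mu and Klabjan~\cite{mu} stack the two factors
and point out that bounded factors restore smoothness. Their descent lemma allows arbitrary
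steps, but it has cubic and quartic terms, which a second-moment assumption does not control.
Wang, Liu and Lui~\cite{wang} normalize the steps and use smoothness on a ball. Other
decentralized analyses concern different algorithms, with alternating updates~\cite{tad} or a
random walk~\cite{rw}. \textit{Lemma~\ref{lem:lip} uses the gradient bound to free the second
point. As a result, \eqref{eq:descent} has a purely quadratic remainder and also applies to the
last round, whose endpoint $\bar X^T$ is not bounded by Assumption~\ref{a:bounded}.}

\section{Additional Details for Remark~\ref{rem:kappa}}\label{app:example}

This appendix is not used in the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:source}.

\begin{proposition}\label{prop:example}
There is an absolute constant $G$ with the following property. For every sufficiently large $T$,
some instance with $n=2$, $K=1$, $\eta=T^{-1/2}$, $\beta=0$ and $C_A=C_B=\sqrt2$ satisfies
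Assumptions~\ref{a:smooth}--\ref{a:mix} for every $L>0$, and has $\Delta_f\le0$ and
$S_T\ge1/(12\sqrt T)$.
\end{proposition}

For these instances $\tilde M_A=\tilde M_B=0$, and for fixed $L$ the two middle terms of
\eqref{eq:source} are $\mathcal O(1/T)$. Letting $T\to\infty$ shows that the coefficient of the
last term is at least $1/(96LG^2)$. This is a constant multiple of $\kappa=G/(4L)$, and $L$ can
be arbitrarily small. So the linear growth in $\kappa$ in Corollary~\ref{cor:source} is optimal.

\medskip\noindent\textit{Proof.}
Take $d_1=d_2=2$, $r=1$, $W_0=0$, $A^0=(0,1)$ and all $q_{ij}=\frac12$. Let $E_{jk}$ denote the
matrix units, and let $\varepsilon=(1-\eta)^T$, which is less than $\frac12$ for large $T$. Fix a
smooth function $\chi$ on $\mathbb R^{2\times2}$ with $\chi(0)=1$ and compact support in the open
unit ball. Put $N_0=E_{22}$, $N_{\pm1}=E_{12}\pm E_{21}$ and
\[
\psi(W)=\sum_{y\in\{-1,0,1\}}\chi\Bigl(\frac{W-yE_{22}}{\varepsilon}\Bigr)\,
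\langle N_y,\,W-yE_{22}\rangle .
\]
The three summands have disjoint supports. Therefore $\nabla\psi(yE_{22})=N_y$ and
$\|\nabla\psi\|\le\sqrt2\,(\sup|\chi|+\sup\|\nabla\chi\|)$. Moreover, $\nabla\psi(W)=0$ whenever
$|W_{12}|\ge\varepsilon$.

Let $\xi$ take each of the values $\pm\sqrt T$ with probability $1/(2T)$, and be $0$ otherwise.
Define
\[
F_1(W;\xi)=2\bigl(W_{11}-\xi\psi(W)\bigr),\qquad F_2=0 .
\]
Both $f_i$ are linear, so Assumption~\ref{a:smooth} holds for every $L>0$, and $f(W)=W_{11}$.
Since $\E\xi=0$ and $\E\xi^2=1$, Assumption~\ref{a:grad} holds with an absolute constant $G$.

The two clients agree after every round. Writing $\zeta=\eta\xi\in\{0,\pm1\}$, a round is the
update
\[
X\leftarrow X+X\star\bigl(\zeta\nabla\psi(BA)-\eta E_{11}\bigr).
\]
Denote by $[x,y]$ the state $A=(x,1)$, $B=(x,y)^\top$. In this state $(BA)_{12}=x$, $\phi=x^2$
and $\|\nabla\phi\|^2=2x^2$. The initial state is $[0,0]$. Substituting into the update gives,
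for $y=\pm1$,
\[
[0,0]\mapsto[0,\zeta],\qquad [0,y]\mapsto[\zeta,y],\qquad
[x,y]\mapsto[(1-\eta)x,y]\quad\text{if }|x|\ge\varepsilon .
\]
Thus $x$ stays at $0$ until the second nonzero sample, jumps to $\pm1$, and then decays
geometrically, with $|x|\ge\varepsilon$ up to time $T$. Hence Assumption~\ref{a:bounded} holds
with $C_A=C_B=\sqrt2$, and $\Delta_f=-\E\phi(\bar X^T)\le0$.

Let $m=\lfloor T/2\rfloor$. The number of nonzero samples in the first $m$ rounds is binomial
with parameters $m$ and $1/T$. The probability that it is at least $2$ tends to
$1-\frac32e^{-1/2}>0.09$. On that event,
\[
\sum_{t<T}\|\nabla\phi(\bar X^t)\|^2\ge2\sum_{j<m}(1-\eta)^{2j}=(1+o(1))\sqrt T .
\]
So $S_T\ge1/(12\sqrt T)$ for all sufficiently large $T$.\done

\section{Limitations}

As in~\cite{gap}, the boundedness of the factors is assumed and not derived, and stationarity is
measured in $(A,B)$ and not in $W$. We bound the noise only through its second moment, so
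Theorem~\ref{thm:main}, like the original theorem, shows no speedup in $n$ or $K$.
Proposition~\ref{prop:example} relies on rare, large stochastic gradients and a fixed
initialization. The assumptions permit both, but the example does not settle what the best
constants are under stronger conditions on the noise.

\end{document}
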